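# LASSO and isotonic regression beyond elliptical designs: a sharp Hall–Li theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fitting a linear model and then a monotone link is justified when the covariates have linear conditional means along the index. Hall and Li discovered that in high dimension $d$ this holds approximately for most indices. Existing bounds for $k$ indices contain a term of order $k/\log d$. We find the exact rates for designs satisfying a Poincaré inequality and a small ball condition. Up to logarithms, these rates cover all log-concave designs. The conditional mean given a random $k$-dimensional projection is within $k/\sqrt d$ of linear, and within $k^{3/2}/d$ for symmetric designs. The critical number of indices is $d^{1/2}$ for conditional means and $d^{1/3}$ for conditional second moments. For monotone links we also identify, among all designs with concentrated norm, those for which least squares recovers most directions. As an application we bound the integrated squared error of LASSO followed by isotonic regression under non-Gaussian designs.

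**Keywords and phrases:** Monotone single index models, linearity condition, random projections, Poincaré inequality, LASSO, isotonic regression.

## 1. Introduction

Least squares can find the right direction in a regression which is far from linear. Consider the single index model

$$Y=f(X^\top\beta^*)+\varepsilon, \tag{1.1}$$

with a sparse vector $\beta^*\in\mathbb R^p$ and an unknown increasing link $f$. Neykov [25] showed that for Gaussian $X$ and Lipschitz $f$, LASSO followed by isotonic regression has in-sample squared error of order $n^{-2/3}+s\log p/n$, up to logarithms. Here $s$ is the sparsity of $\beta^*$. He asked whether Gaussianity can be relaxed.

The obstacle is in the first step. Let $W\in\mathbb R^d$ be the standardized design, and let $P$ be the projection on the span of the $k$ indices of the model. The consistency of least squares [23] and of sliced inverse regression [22] rests on the *linearity condition*

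$$\mathbb E[W\mid PW]=PW. \tag{1.2}$$

Only spherical laws satisfy (1.2) for every $P$ [10]. Hall and Li [16] showed that many other laws nearly satisfy it for most $P$ when $d$ is large. Their theorem is the standard justification for using these methods on non-elliptical data. To combine it with a rate such as $s\log p/n$, however, one has to know the size of the error in (1.2). This paper determines that size.

### 1.1. Contributions

We measure the failure of (1.2), and of its second moment analogue, by

$$\begin{aligned}
\Delta_1(P)&=\mathbb E\big\|\mathbb E[W\mid PW]-PW\big\|,\\
\Delta_2(P)&=\mathbb E\big\|\mathbb E[WW^\top\mid PW]-(I-P+PWW^\top P)\big\|_{\rm op}.
\end{aligned}$$

Both vanish for Gaussian $W$. Neither is normalized by the dimension, so $\Delta_1$ could a priori be of order $\sqrt d$.

Our main result concerns a uniformly random $P$ of rank $k\lesssim\sqrt d$. Informally, under a Poincaré inequality and a small ball condition,

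$$\mathbb E_P\Delta_1\lesssim \frac{k}{\sqrt d},\qquad \mathbb E_P\Delta_2\lesssim\frac{k(\sqrt k+\log d)}{\sqrt d}. \tag{1.3}$$

For symmetric designs the first rate improves to $k^{3/2}/d$. The coordinates of $W$ need not be independent. Apart from the logarithm in (1.3), all three rates are attained by log-concave product designs.

Our second result removes all regularity of the design when the link is monotone. If $\|W\|^2/d\to1$, least squares is asymptotically unbiased in most directions, simultaneously over bounded monotone links, if and only if the inner product of two independent observations satisfies a Lindeberg condition.

Finally, we return to (1.1) with a bounded link. For most coefficient vectors on a given support, a thresholded version of the two step procedure has integrated squared error at most of order

$$n^{-2/3}+\frac{s\log(pn)}{n}+\frac1s .$$

The last term improves to $s^{-2}$ under further conditions, and it is absent for elliptical designs.

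### 1.2. Related work

Hall and Li [16] proved a qualitative result for conditional means with $k=1$, and Leeb [21] added conditional variances. The closest work is that of Steinberger and Leeb [27], who gave non-asymptotic tail bounds for the two deviations appearing in $\Delta_1$ and $\Delta_2$. Their bounds contain a term of order $k/\log d$, and so require $k=o(\log d)$. Their assumptions concern moments of Gram matrices and marginal densities, and are not nested with ours. In particular, they allow some polynomial tails.

The marginal law of $PW$ is much better understood [9, 12, 19, 5]. Those results do not control (1.2), which involves all $d-k$ remaining coordinates. The bias of linear estimators under designs with independent coordinates is studied in [1, 15], and LASSO bounds which carry an unspecified bias term appear in [14]. Departures from elliptical symmetry are also raised as a question in [11]. Dai et al. [8] treat non-symmetric designs and all directions using a different, iterative algorithm, with squared error $sn^{-2/3}$ up to logarithms.

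We borrow three ideas. Averaging over directions with two independent copies of the design goes back to [9, 16]. Bounding the defect in Stein's identity by repeated Poincaré inequalities comes from [7, 13]. The argument on the sphere in Corollary 5.2 follows [5]. Our main proof combines the first two ideas through an explicit kernel which separates the radial and angular parts of the design.

### 1.3. Notation

The norm $\|\cdot\|$ is Euclidean, also for matrices and tensors, while $\|\cdot\|_{\rm op}$ is the operator norm and $\|\cdot\|_1$ the $\ell_1$ norm. A vector $W$ is *isotropic* if $\mathbb EW=0$ and $\mathbb EWW^\top=I$. It is *symmetric* if $-W$ has the same law. We write $W'$ for an independent copy, and $Q=I-P$. Directions are always independent of the design, and averages over them are denoted $\mathbb E_P$, $\mathbb E_\theta$, and so on.

The standard Gaussian measure is $\phi$. Its orthonormal Hermite polynomials are $h_\ell$ on $\mathbb R$ and $H_\alpha=\prod_i h_{\alpha_i}$ on $\mathbb R^k$. Constants $c,C>0$ may change from line to line, and are absolute unless stated otherwise.

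### 1.4. Organization

Section 2 describes the procedure and its bias. Section 3 contains the sharp Hall–Li theorem, Section 4 treats monotone links, and Section 5 gives the prediction bounds. The longer proofs are in the appendices.

## 2. Background and methodology

We observe $n$ independent samples from (1.1). The design has mean zero and covariance $\Sigma$, and $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of it. The vector $\beta^*$ is supported on a set $S$ of size $s$, and $\|\Sigma^{1/2}\beta^*\|=1$. The link is nondecreasing and $L$-Lipschitz, with $|f|\le M$. We use the following version of the procedure in [25], running both steps on the full sample.

- **Step I.** Compute
$$\widehat\beta\in\operatorname*{argmin}_\beta\ \frac1{2n}\sum_{i=1}^n(Y_i-X_i^\top\beta)^2+\lambda\|\beta\|_1 .$$
Obtain $\overline\beta$ by keeping the $s$ entries of $\widehat\beta$ of largest magnitude.

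- **Step II.** Let $\widehat f$ minimize $\sum_i(Y_i-g(X_i^\top\overline\beta))^2$ over nondecreasing $g:\mathbb R\to[-M,M]$.

Put $\Upsilon=\mathbb E[YX^\top\beta^*]$. It is positive unless $f(X^\top\beta^*)$ is almost surely constant, a case we exclude. The distance between the population least squares coefficient and $\Upsilon\beta^*$ is

$$b(\beta^*,f)=\big\|\Sigma^{1/2}\big(\Sigma^{-1}\mathbb E[XY]-\Upsilon\beta^*\big)\big\|. \tag{2.1}$$

With $W=\Sigma^{-1/2}X$, $\theta=\Sigma^{1/2}\beta^*$ and $P=\theta\theta^\top$, we have

$$b(\beta^*,f)=\big\|\mathbb E[QWf(\theta^\top W)]\big\|\le M\Delta_1(P). \tag{2.2}$$

Thus $\Delta_1$ controls the bias for all bounded links at once. We will also use Bessel's inequality: for isotropic $W$ and a scalar variable $U$,

$$\|\mathbb E[WU]\|^2\le \operatorname{Var}(U). \tag{2.3}$$

In particular $b(\beta^*,f)\le M$.

## 3. Almost linearity of conditional moments

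In this section $W\in\mathbb R^d$ is isotropic, and $P$ projects on a uniformly distributed $k$-dimensional subspace.

**Assumption 3.1** (Poincaré Inequality)**.** *For all locally Lipschitz $g$, $\operatorname{Var}g(W)\le\kappa\,\mathbb E\|\nabla g(W)\|^2$.*

**Assumption 3.2** (Small Balls)**.** *For some $B\ge1$, $\mathbb E\,(d/\|W-W'\|^2)^{2k}\le B^{2k}$.*

Isotropy forces $\kappa\ge1$. Some continuity of the law is needed to bound $\Delta_1$, since for a discrete design almost every projection determines $W$.

**Theorem 3.3.** *There are absolute constants $c,C$ with the following property. Suppose that Assumptions 3.1 and 3.2 hold and*

$$\big(k\log(2B)+\log^2d\big)\sqrt{\kappa/d}\le c. \tag{3.1}$$

*Then*

$$(\mathbb E_P\Delta_1^2)^{1/2}\le \frac{C\kappa k}{\sqrt d},\qquad \mathbb E_P\Delta_2\le \frac{C\kappa^{3/2}k(\sqrt k+\log d)}{\sqrt d}.$$

*If $W$ is symmetric, then also $(\mathbb E_P\Delta_1^2)^{1/2}\le C(\kappa k)^{3/2}/d$.*

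Lemma A.2 verifies the assumptions for log-concave laws, which gives the following.

**Corollary 3.4.** *For every isotropic log-concave $W$ in dimension $d\ge2$ and every $k\le c\sqrt{d/\log d}$, the conclusions of Theorem 3.3 hold with $\kappa=C\log d$. In particular $\mathbb E_P\Delta_1\le Ck\log d/\sqrt d$.*

The rates cannot be improved.

**Theorem 3.5.** *Let $W$ have i.i.d. coordinates from a fixed log-concave law with mean zero and variance one. Let $d$ be large and $k\le c\sqrt d$. The following hold with constants depending only on this law.*

1. *If $\mathbb EW_1^3\ne0$, then $\mathbb E_P\Delta_1\asymp k/\sqrt d$ and $\mathbb E_P\Delta_2\gtrsim k^{3/2}/\sqrt d$. In the remaining range $c\sqrt d\le k\le d/2$, we have $\mathbb E_P\Delta_1\gtrsim1$.*
2. *If $W_1$ is symmetric and $\mathbb EW_1^4\ne3$, then $\mathbb E_P\Delta_1\asymp k^{3/2}/d$.*

**Remark 3.6.** For the skewed designs of Theorem 3.5, within the stated ranges, $\mathbb E_P\Delta_1\to0$ if and only if $k=o(d^{1/2})$, and $\mathbb E_P\Delta_2\to0$ if and only if $k=o(d^{1/3})$. By Corollary 3.4, dependence among the coordinates of a log-concave design can lower these thresholds only by logarithmic factors.

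## 4. Monotone links

Restricting the link to be monotone allows us to drop both assumptions. For a unit vector $\theta$, define

$$b^*(\theta)=\sup_f\big\|(I-\theta\theta^\top)\mathbb E[Wf(\theta^\top W)]\big\|,$$

where the supremum is over nondecreasing $f:\mathbb R\to[0,1]$.

**Theorem 4.1.** *For each $d$ let $W\in\mathbb R^d$ be isotropic, and suppose that $\|W\|^2/d\to1$ in probability. Let $\theta$ be uniform on the sphere. Then $b^*(\theta)\to0$ in probability if and only if*

$$\frac1d\,\mathbb E\big[(W^\top W')^2\,\mathbb 1(|W^\top W'|>td)\big]\to0\quad\text{for every }t>0. \tag{4.1}$$

**Remark 4.2.** The uniform law on $\{-1,1\}^d$ satisfies (4.1), although $\Delta_1$ is of order $\sqrt d$ for it. The uniform law on $\{\pm\sqrt d\,e_i: i\le d\}$ violates (4.1), although most of its projections are nearly Gaussian [9]. So approximate normality of the index does not by itself justify least squares.

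## 5. Prediction

We first bound the error of the procedure in terms of the bias (2.1). The result holds for every $\beta^*$.

**Theorem 5.1.** *In the setting of Section 2, suppose that the eigenvalues of $\Sigma$ lie in $[K^{-1},K]$, and that $u^\top X$ has sub-Gaussian norm at most $K$ for all unit $u$. There are constants $c,C,C_1$, depending only on $(K,L,M,\sigma)$, such that the following holds. If $s\log p\le cn$ and $\lambda=C_1\sqrt{\log p/n}$, then with probability at least $1-C/p-Ce^{-cn}$,*

$$\mathbb E_X\big[\widehat f(X^\top\overline\beta)-f(X^\top\beta^*)\big]^2\le C\Big[n^{-2/3}+\frac{1}{\Upsilon^2}\Big(\frac{s\log(pn)}n+b(\beta^*,f)^2\Big)\Big], \tag{5.1}$$

*where $X$ is a new observation.*

*Proof.* Write $b=b(\beta^*,f)$, $h=\widehat\beta-\Upsilon\beta^*$ and $r_i=Y_i-\Upsilon X_i^\top\beta^*$. Let $\mathbb X$ be the design matrix. For large $C_1$, Bernstein's inequality shows that with probability at least $1-2/p$, every coordinate of $n^{-1}\sum_iX_ir_i$ is within $\lambda/2$ of its mean. The mean vector has norm at most $\sqrt K\,b$. Comparing the LASSO objective at $\widehat\beta$ and at $\Upsilon\beta^*$ gives

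$$\frac{\|\mathbb Xh\|^2}{2n}+\frac\lambda2\|h\|_1\le A\|h\|,\qquad A=\sqrt K\,b+2\lambda\sqrt s.$$

Hence $(\log p/n)\|h\|_1^2\le4(A/C_1)^2\|h\|^2$. Since $b\le M$, the ratio $A/C_1$ is small when $C_1$ is large and $c$ is small. The lower bound in Lemma A.4 now yields $\|h\|\le CA$. Thresholding at most doubles this error. The upper bound in the same lemma then gives

$$\frac1n\sum_i\big[f(X_i^\top\overline\beta/\Upsilon)-f(X_i^\top\beta^*)\big]^2\le CA^2/\Upsilon^2. \tag{5.2}$$

Next, condition on $\mathbb X$. A family of $m$ linear forms on $\mathbb R^s$ has at most $(2m+1)^s$ sign patterns. So $s$-sparse vectors induce at most $p^sn^{2s}$ orderings of the sample, counting ties. For each ordering, Step II projects the responses on a closed convex subset of a monotone cone. Apply Lemma A.5 to each such set, with $u$ its closest point to the true mean vector, and take a union bound. By (5.2), the in-sample squared error is at most the right side of (5.1).

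To pass to a new observation, note that for $y,y'\in[-M,M]$,

$$(y-y')^2=2\iint_{-M<u<v<M}\big[\mathbb 1(y\le u,\,y'>v)+\mathbb 1(y'\le u,\,y>v)\big]\,du\,dv.$$

Take $y=\widehat f(x^\top\overline\beta)$ and $y'=f(x^\top\beta^*)$. By monotonicity, each event in the integrand is an intersection of two halfspaces with $s$-sparse normals. Such sets cut out at most $(pn)^{Cs}$ subsets of any $2n$ points. Integrating Lemma A.6 over $(u,v)$ bounds the population error by twice the in-sample error plus $CM^2s\log(pn)/n$. ∎

For elliptical designs $b=0$. Theorem 5.1 therefore confirms, for bounded links and sub-Gaussian designs, the expectation in [25] that the method extends to that case. For other designs we parametrize the coefficients on $S$ by $\beta_S^*=\Sigma_{SS}^{-1/2}\theta$, with $\theta$ on the unit sphere of $\mathbb R^s$.

**Corollary 5.2.** *In the setting of Theorem 5.1, suppose that $\Sigma^{-1/2}X$ satisfies Assumption 3.1 and that $\Sigma_{SS}^{-1/2}X_S$ satisfies Assumption 3.2 with $k=1$. Let $\delta\in(0,1)$. Outside a set of $\theta$ of uniform measure at most $\delta$, the bias in (5.1) satisfies*

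$$b(\beta^*,f)^2\le C/(\delta s),$$

*where $C$ depends only on $(\kappa,B,L,M)$. If $\mathbb E[X_{S^c}\mid X_S]$ is linear, the exceptional set does not depend on $f$. If in addition $X_S$ is symmetric, the bound improves to $C/(\delta s^2)$.*

*Proof.* Since $b\le M$, we may assume that $s$ is large. Rotate $\Sigma^{-1/2}X$ into the form $(W,V)$ with $W=\Sigma_{SS}^{-1/2}X_S$. As in (2.2),

$$b^2\le M^2\Delta_1(\theta\theta^\top)^2+\|\psi(\theta)\|^2,\qquad \psi(\theta)=\mathbb E[Vf(\theta^\top W)].$$

Theorem 3.3 with $d=s$ bounds the mean of the first term. The second term vanishes when $\mathbb E[X_{S^c}\mid X_S]$ is linear.

In general, we may take $f$ smooth by approximation. For any matrix $A$, the variable $V^\top AW$ has mean zero and variance at most $2\kappa\|A\|^2$. By duality, the Jacobian $\mathbb E[f'(\theta^\top W)VW^\top]$ of $\psi$ has squared norm at most $2\kappa L^2$. The Poincaré inequality on the sphere gives

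$$\mathbb E_\theta\|\psi-\mathbb E_\theta\psi\|^2\le 2\kappa L^2/(s-1).$$

The function $w\mapsto\mathbb E_\theta f(\theta^\top w)$ is $L/\sqrt s$-Lipschitz. So $\|\mathbb E_\theta\psi\|^2\le\kappa L^2/s$ by (2.3) and Assumption 3.1. Markov's inequality finishes the proof. ∎

**Remark 5.3.** The bias is absorbed by the Gaussian rate once $s^2\log p\gtrsim n$. In the symmetric case of Corollary 5.2, $s^3\log p\gtrsim n$ suffices. The orders $s^{-1}$ and $s^{-2}$ are exact for $\mathbb E_\theta\sup_f b^2$ over our class of links; see Remark C.1.

## 6. Discussion

We determined how accurately the linearity condition holds in a typical direction, and for how many indices it can hold at once. The restriction to most directions is unavoidable, because an index supported on two coordinates of a product design gains nothing from the ambient dimension.

Several questions remain. For symmetric designs the rate $k^{3/2}/d$ suggests a threshold at $k=d^{2/3}$, but our proof stops at $k\asymp\sqrt d$. Our bounds on $\Delta_2$ differ by a factor of up to $\log d$ when $k<\log^2d$. It would also be useful to remove the thresholding step and the bound on the link from Theorem 5.1.

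## Appendix A: Auxiliary results

**Lemma A.1** ([20, Chapter 3])**.** *Under Assumption 3.1, every $1$-Lipschitz $g$ satisfies $\mathbb P(|g(W)-\mathbb Eg(W)|>t)\le Ce^{-ct/\sqrt\kappa}$.*

For isotropic $W$ the same tail bound holds for $|\|W\|-\sqrt d|$, since $|\mathbb E\|W\|-\sqrt d|\le\sqrt\kappa$.

**Lemma A.2.** *Let $W$ be isotropic and log-concave in dimension $d\ge2$. Then Assumption 3.1 holds with $\kappa\le C\log d$ [18], and with $\kappa\le C$ if the coordinates are independent ([4] and tensorization). Moreover, $\mathbb P(\|W\|\le t\sqrt d)\le t^{c\sqrt d}$ for $t\le c$ [26].*

Apply the last bound to $(W-W')/\sqrt2$ and integrate. This gives Assumption 3.2 with an absolute $B$ whenever $k\le c\sqrt d$.

**Lemma A.3.** *The following hold for independent standard Gaussian variables.*

1. *For symmetric $d\times d$ matrices $A_i$, $\mathbb E\|\sum_ig_iA_i\|_{\rm op}\le(2\log(2d)\|\sum_iA_i^2\|_{\rm op})^{1/2}$ [28].*
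2. *With probability at least $1-2e^{-t^2/2}$, the singular values of a $d\times k$ Gaussian matrix, $k\le d$, are within $\sqrt k+t$ of $\sqrt d$ [29].*
3. *A polynomial $V$ of degree $r$ satisfies $\|V\|_{L^4}\le3^{r/2}\|V\|_{L^2}$ [17]. By Minkowski's inequality this extends to vector-valued $V$.*

**Lemma A.4** ([24])**.** *For the design of Theorem 5.1 with $\log p\le cn$, with probability at least $1-Ce^{-cn}$, all $h\in\mathbb R^p$ satisfy*

$$c\|h\|^2-C\tfrac{\log p}n\|h\|_1^2\le\tfrac1n\|\mathbb Xh\|^2\le C\|h\|^2+C\tfrac{\log p}n\|h\|_1^2.$$

*The constants depend only on $K$.*

**Lemma A.5** ([3, Theorem 2.3], with the width bound of [6])**.** *Let $\mathcal C$ be a closed convex set of nondecreasing vectors in $\mathbb R^n$, and fix $u\in\mathcal C$. Let $\widehat\mu$ be the projection of a $\mathcal N(\mu,\sigma^2I)$ vector on $\mathcal C$. With probability at least $1-e^{-t}$,*

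$$\|\widehat\mu-\mu\|^2\le\|u-\mu\|^2+C\sigma^2\big(1+(u_n-u_1)/\sigma\big)^{2/3}n^{1/3}+4\sigma^2t.$$

**Lemma A.6** ([2])**.** *Suppose that a class of sets cuts out at most $m$ subsets of any $2n$ points, and let $\mathbb P_n$ be the empirical measure. With probability at least $1-4e^{-t}$, every set $A$ in the class satisfies $\mathbb P(A)\le2\mathbb P_n(A)+4(\log m+t)/n$.*

## Appendix B: Proof of the upper bounds

We expand the conditional moments in Hermite polynomials of the projection. Lemma B.2 discards the high degrees, and Lemma B.3 controls the low ones. Throughout, $\nu=2$ in general and $\nu=3$ for the symmetric bound. Set

$$\zeta=\sqrt{\kappa/d},\qquad N=\lceil15\log d\rceil,\qquad R=\sqrt d+C\sqrt\kappa\log d.$$

Condition (3.1) forces $d$ to be large. By Lemma A.1 we can choose the constant in $R$ so that

$$\mathbb E\big[(\|W\|^4+d)\,\mathbb 1(\|W\|>R)\big]\le d^{-6}. \tag{B.1}$$

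By (3.1) we also have $R\le1.01\sqrt d$. Define

$$a=\|W\|^2/R^2-1,\qquad a'=\|W'\|^2/R^2-1,\qquad\rho=W^\top W'/R^2.$$

Lemma A.1, applied conditionally on $W'$ in the case of $\rho$, gives for $1\le q\le8N$

$$\|a\|_{L^q}\le\eta:=C\zeta\log d,\qquad\|\rho\|_{L^q}\le Cq\zeta.$$

Hence there is an absolute $C_0\ge1$ such that

$$\|\rho^j\|_{L^4}\le u_j:=j!\,(C_0\zeta)^j,\qquad 0\le j\le 2N. \tag{B.2}$$

Taking $c$ small in (3.1), we have

$$\omega:=C_0(k+N)\zeta\le\tfrac12,\qquad k\eta^2\le\tfrac12. \tag{B.3}$$

Let $\Gamma$ be a $d\times k$ standard Gaussian matrix, and let $P$ project on its column space. For fixed $\Gamma$ of full rank, conditioning on $PW$ is the same as conditioning on $Z=\Gamma^\top W/R$. Put $Z'=\Gamma^\top W'/R$ and

$$\mathcal K_\ell=\sum_{|\alpha|=\ell}\mathbb E_\Gamma\big[H_\alpha(Z)H_\alpha(Z')\big].$$

For a vector- or matrix-valued function $F$ of polynomial growth, Fubini's theorem gives

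$$\sum_{|\alpha|=\ell}\mathbb E_\Gamma\big\|\mathbb E[F(W)H_\alpha(Z)]\big\|^2=\mathbb E\big[\langle F(W),F(W')\rangle\,\mathcal K_\ell\big]. \tag{B.4}$$

**Lemma B.1.** *As a power series in $t$,*

$$\sum_\ell t^\ell\mathcal K_\ell=\big((1-t\rho)^2-t^2aa'\big)^{-k/2}. \tag{B.5}$$

*Consequently*

$$\mathcal K_\ell=\sum_{2m+j=\ell}c_{m,j}(aa')^m\rho^j,\qquad 0\le c_{m,j}\le \frac{k^m(k+\ell)^j}{j!}. \tag{B.6}$$

*If $\|W\|,\|W'\|\le R$, then $|\mathcal K_\ell|\le\binom{k+\ell-1}{\ell}$, and for $0\le t<1$ the sum (B.5) lies in $[0,(8d/\|W-W'\|^2)^k]$.*

*Proof.* For $k=1$, the pair $(Z,Z')$ is Gaussian with variances $1+a$ and $1+a'$ and covariance $\rho$. Thus

$$\mathbb E_\Gamma\, e^{xZ-x^2/2+yZ'-y^2/2}=e^{ax^2/2+a'y^2/2+\rho xy}.$$

Comparing coefficients of $x^\ell y^\ell$ gives

$$\mathcal K_\ell=\sum_{2m+j=\ell}4^{-m}\binom{2m}m\binom{\ell}{j}(aa')^m\rho^j.$$

Summing over $j$ and then $m$ proves (B.5) for $k=1$. Independence of the columns of $\Gamma$ gives the general case. Expanding (B.5) yields

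$$c_{m,j}=\binom{k/2+m-1}m\binom{k+2m+j-1}j,$$

which implies (B.6).

If both norms are at most $R$, then $a,a'\le0$. The expression in parentheses in (B.5) equals $(1-t\mu_+)(1-t\mu_-)$, where $\mu_\pm=\rho\pm\sqrt{aa'}$. Since $\sqrt{aa'}\le-(a+a')/2$,

$$1-\mu_+\ge\frac{\|W-W'\|^2}{2R^2},\qquad1+\mu_-\ge\frac{\|W+W'\|^2}{2R^2}.$$

So $|\mu_\pm|\le1$, and the coefficients are dominated by those of $(1-t)^{-k}$. Finally, $1-t\mu_\pm\ge\min(1,1-\mu_+)\ge\|W-W'\|^2/(4R^2)$. ∎

**Lemma B.2.** *Let $F=W$ or $F=WW^\top-I$. For almost every $\Gamma$, the measure*

$$A\mapsto\mathbb E\big[QF\,\mathbb 1(\|W\|\le R,\ Z\in A)\big]$$

*has a density $J\in L^2(\phi)$ with respect to $\phi$. Moreover,*

$$\mathbb E_\Gamma\int\|J-J_N\|^2d\phi\le Cd^{-3},\qquad\text{where}\quad J_N=\sum_{|\alpha|\le N}\mathbb E[QFH_\alpha(Z)]\,H_\alpha.$$

*Proof.* By (B.2), (B.3) and (B.6),

$$\Big\|\sum_{\ell\le N}|\mathcal K_\ell|\Big\|_{L^2}\le\sum_{m,j\ge0}(k\eta^2)^m\omega^j\le4. \tag{B.7}$$

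Apply (B.4) to $F\mathbb 1(\|W\|>R)$, and use Cauchy–Schwarz and (B.1). This shows that truncation changes the coefficients of degree at most $N$ by at most $4d^{-6}$ in total mean square.

Let $\mathcal I=\{\|W\|,\|W'\|\le R\}$. By (B.4) and monotone convergence, the coefficients of the truncated measure of degree above $N$ have total mean square at most

$$5d^2\sup_{0\le t<1}\mathbb E\Big[\mathbb 1_{\mathcal I}\,\Big|\sum_{\ell>N}t^\ell\mathcal K_\ell\Big|\Big]. \tag{B.8}$$

Let $\mathcal G\subset\mathcal I$ be the event on which $|\rho|,|a|,|a'|\le1/4$. On $\mathcal G$,

$$\sum_{\ell>N}|\mathcal K_\ell|\le(2/3)^N\big((1-\tfrac32|\rho|)^2-\tfrac94aa'\big)^{-k/2}\le d^{-6}e^{6k|\rho|+5kaa'},$$

because the expression in parentheses is at least $1/4$. Put $\xi=|\|W\|-\sqrt d|/R$, and define $\xi'$ likewise. On $\mathcal I$ we have $\xi,\xi'\le1$ and $aa'\le C(\eta^2+\xi+\xi')$. By Lemma A.1, the variables $\xi$, $\xi'$ and $|\rho|\mathbb 1_{\mathcal I}$ have exponential tails at scale $C\zeta$. Since $k\zeta$ is small, the exponential in the last display has bounded expectation on $\mathcal I$. So $\mathcal G$ contributes at most $Cd^{-4}$ to (B.8).

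Lemma A.1 also gives $\mathbb P(\mathcal I\setminus\mathcal G)\le Ce^{-c'/\zeta}$ for an absolute $c'$. On this event, write the tail of the series as the full sum minus the terms of degree at most $N$. By Lemma B.1, (B.7), Assumption 3.2 and Cauchy–Schwarz, its contribution is at most

$$Cd^2e^{-c'/(2\zeta)}\big((8B)^k+4\big)\le Cd^{-3},$$

where we used (3.1).

The Hermite coefficients of the truncated measure are therefore square summable for almost every $\Gamma$, and they define a function $J\in L^2(\phi)$. The truncated measure and $J\,d\phi$ have the same moments, and both have entire Fourier transforms. Hence they coincide. ∎

Computing the total variation of this measure, in either the Euclidean or the operator norm, gives

$$\Big|\,\mathbb E\big\|\mathbb E[QF\mid Z]\big\|-\int\|J\|\,d\phi\,\Big|\le\mathbb E\big[\|F\|\mathbb 1(\|W\|>R)\big]\le d^{-3}. \tag{B.9}$$

We turn to the low degrees. For a scalar polynomial $h$ on $\mathbb R^d$, define its *Stein defect*

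$$\mathcal Dh=\mathbb E[Wh(W)-\nabla h(W)]\in\mathbb R^d.$$

It vanishes on affine functions. Put $y=W/R$. Let $D_{m,j}$ be the norm of the tensor obtained by applying $\mathcal D$ to each entry of $a^my^{\otimes j}$.

The gradient of $H_\alpha(Z)$ with respect to $W$ is annihilated by $Q$. Therefore

$$\mathbb E[QWH_\alpha(Z)]=Q\,\mathcal D[H_\alpha(Z)],\qquad \mathbb E[Q(WW^\top-I)H_\alpha(Z)]\,e_i=Q\,\mathcal D[W_iH_\alpha(Z)]. \tag{B.10}$$

Note that $(aa')^m\rho^j=\langle a^my^{\otimes j},a'^my'^{\otimes j}\rangle$. Applying the linear map $\mathcal D$ to both arguments of the kernels $\mathcal K_\ell$ and $R^2\rho\mathcal K_\ell$, we get

$$\sum_{|\alpha|=\ell}\mathbb E_\Gamma\|\mathcal D[H_\alpha(Z)]\|^2=\sum_{2m+j=\ell}c_{m,j}D_{m,j}^2, \tag{B.11}$$

$$\sum_{|\alpha|=\ell}\sum_i\mathbb E_\Gamma\|\mathcal D[W_iH_\alpha(Z)]\|^2=R^2\sum_{2m+j=\ell}c_{m,j}D_{m,j+1}^2. \tag{B.12}$$

Set $v_1=\zeta^2$, $v_j=0$ for $j<0$, and $v_j=u_j$ otherwise. For $j\ge0$ we have $v_j\le u_j$ and $\zeta^2v_{j-2}\le v_j$.

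**Lemma B.3.** *For $\ell=2m+j\le N+1$,*

$$D_{m,j}^2\le C(1+\ell)^8\,d\,\zeta^{2\nu}\big[\eta^{2m}v_{j-\nu}+\mathbb 1(m\ge1)\,\eta^{2m-2}v_{j-\nu+2}\big].$$

*Proof.* Write $T[y^r]$ for a tensor $T$ contracted with $y$ in $r$ slots. The second moment matrix of $y^{\otimes r}$ has Euclidean norm $(\mathbb E\rho^{2r})^{1/2}\le u_r$, and for $r=1$ it equals $I/R^2$. So its operator norm is at most $v_r$. Differentiating, we obtain

$$\mathbb E\big\|\nabla^iT[y^r]\big\|^2\le (r/R)^{2i}\,v_{r-i}\,\|T\|^2. \tag{B.13}$$

For a polynomial vector field $G$, put $\mathcal SG=\mathbb E[W^\top G-\operatorname{div}G]$. By duality, $D_{m,j}$ is the supremum of $\mathcal S(a^mG)$ over fields $G=T[y^j]$, where $T$ is symmetric in the contracted slots and $\|T\|=1$. Fix such a field. If $\nu=3$ and $j$ is even, then $\mathcal S(a^mG)=0$ by symmetry. So we assume that $j$ is odd when $\nu=3$.

By isotropy,

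$$\mathcal SG=\mathbb E\big[W^\top\big(G-\mathbb EG-(\mathbb E\nabla G)W\big)\big].$$

Cauchy–Schwarz and two applications of the Poincaré inequality give $(\mathcal SG)^2\le d\kappa^2\,\mathbb E\|\nabla^2G\|^2$. If $\nu=3$, then $\nabla^2G$ is odd and has mean zero, so the inequality applies a third time. In both cases (B.13) yields

$$(\mathcal SG)^2\le d\,j^{2\nu}\zeta^{2\nu}v_{j-\nu}. \tag{B.14}$$

This settles $m=0$.

For $m\ge1$ we separate the radial factor:

$$\mathcal S(a^mG)=\mathbb E[a^m]\,\mathcal SG+\operatorname{Cov}\big(a^m,\ W^\top G-\operatorname{div}G\big)-\mathbb E\big[G^\top\nabla a^m\big]. \tag{B.15}$$

Here $|\mathbb Ea^m|\le\eta^m$. Since $\nabla a=2W/R^2$,

$$\kappa^{-1}\operatorname{Var}(a^m)\le\mathbb E\|\nabla a^m\|^2\le Cm^2\eta^{2m-2}/d.$$

Next, $W^\top G=R\,T[y^{j+1}]$. For $j\ge1$ we also have $\operatorname{div}G=(j/R)(\operatorname{tr}T)[y^{j-1}]$, where the partial trace satisfies $\|\operatorname{tr}T\|\le\sqrt d\le R$. Put $\iota=\nu-2$. When $\iota=1$, the field $G$ and the gradients of $W^\top G$ and $\operatorname{div}G$ are odd, which permits one extra use of the Poincaré inequality. Thus (B.13) gives

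$$\begin{aligned}
\mathbb E\|G\|^2&\le(j+1)^2\zeta^{2\iota}v_{j-\iota},\\
\operatorname{Var}(W^\top G)&\le\kappa(j+1)^4\zeta^{2\iota}v_{j-\iota},\\
\operatorname{Var}(\operatorname{div}G)&\le j^6\zeta^{2+2\iota}v_{j-2-\iota}\le j^6\zeta^{2\iota}v_{j-\iota}.
\end{aligned}$$

The last two terms of (B.15) therefore have squares at most

$$Cm^2(j+1)^6\,\eta^{2m-2}\,(\kappa^2/d)\,\zeta^{2\iota}v_{j-\iota}.$$

Since $\kappa^2/d=d\zeta^4$, combining this with (B.14) proves the lemma. ∎

*Proof of Theorem 3.3.* For $0\le r\le j$ and $\ell=2m+j\le N$, (B.6) implies

$$c_{m,j}v_{j-r}\le k^{m+r}(1+\ell)^r\omega^{j-r}. \tag{B.16}$$

Use this with $r=\nu$ and $r=\nu-2$ in Lemma B.3. By (B.3), the resulting series in $k\eta^2$ and $\omega$ are bounded by absolute constants. Hence

$$\sum_{2m+j\le N}c_{m,j}D_{m,j}^2\le Cd\zeta^{2\nu}(k^\nu+k^{\nu-1})\le Cd(\kappa k/d)^\nu. \tag{B.17}$$

Take $F=W$. By Lemma B.2, (B.10) and (B.11),

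$$\mathbb E_\Gamma\int\|J\|^2d\phi\le Cd(\kappa k/d)^\nu. \tag{B.18}$$

Together with (B.9), this proves both bounds on $\Delta_1$.

Now take $F=WW^\top-I$ and $\nu=2$. The symmetric matrix $A$ inside the norm in $\Delta_2$ satisfies $PAP=0$ and $QA=\mathbb E[QF\mid Z]$. So $\|A\|_{\rm op}\le2\|QA\|_{\rm op}$. By Lemma B.2 and (B.9), it suffices to bound $\mathbb E_\Gamma\int\|J_N\|_{\rm op}\,d\phi$.

The term of degree zero vanishes. The term of degree one is $Q\,\mathcal T[\Gamma z]/R$, where $\mathcal T[u]=\mathbb E[(u^\top W)WW^\top]$. A quadratic form in $W$ whose matrix has unit norm has variance at most $4\kappa$. So for unit $u$,

$$u^\top\sum_i\mathcal T[e_i]^2\,u=\|\mathcal T[u]\|^2\le4\kappa.$$

By Lemma A.3(1), this term contributes at most $C\sqrt{\kappa k\log d/d}$.

For the remaining degrees we use the Euclidean norm. By (B.10), (B.12) and Lemma B.3, their total mean square is at most

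$$C\kappa^2\sum_{2\le\ell=2m+j\le N}(1+\ell)^8c_{m,j}\big[\eta^{2m}v_{j-1}+\mathbb 1(m\ge1)\eta^{2m-2}v_{j+1}\big].$$

We sum using (B.3) and (B.6). The first term in brackets contributes $Ck^2\zeta^2$ for $(m,j)=(0,2)$, then $Ck^3\zeta^2$ for $m=0$ and $j\ge3$, and $Ck^2\eta^2$ for $m\ge1$. The second contributes $Ck\zeta^2$ for $j=0$ and $Ck^2\zeta^2$ for $j\ge1$. The display is thus at most $C\kappa^3k^2(k+\log^2d)/d$, which proves the bound on $\Delta_2$. ∎

## Appendix C: Proof of the lower bounds

*Proof of Theorem 3.5.* We keep the notation of Appendix B with $F=W$. Take $\nu=2$ in part 1 and $\nu=3$ in part 2. By Lemma A.2, $\kappa$ and $B$ are bounded, so the upper bounds follow from Theorem 3.3. Put $\tau=\sqrt d\,(k/d)^{\nu/2}$. Below, $L^q$ norms and inner products refer to the joint Gaussian law of $(\Gamma,z)$.

Let $\chi\ne0$ be the cumulant of $W_1$ of order $\nu+1$, and let $g_1,\dots,g_d\in\mathbb R^k$ be the rows of $\Gamma$. For $|\alpha|=\nu$, the polynomial $H_\alpha(z)$ differs from $z^\alpha/\sqrt{\alpha!}$ by an affine function. Independence of the coordinates of $W$ therefore gives

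$$\mathcal D[H_\alpha(Z)]=\frac{\chi}{R^\nu\sqrt{\alpha!}}\,(g_i^\alpha)_{i\le d}.$$

Let $r_i$ be $g_i^\alpha$ minus its $L^2$ projection on the linear functions of $g_i$. Then $Q(g_i^\alpha)_{i\le d}=Qr$. We have $\mathbb E_\Gamma\|r\|^2\ge d$, and $\mathbb E_\Gamma\|\Gamma^\top r\|^2\le Cdk$ because the vectors $r_ig_i$ are independent and centered. By Lemma A.3(2), $\|Pr\|^2\le4\|\Gamma^\top r\|^2/d$ outside an event of probability $2e^{-cd}$. Hence $\mathbb E_\Gamma\|Qr\|^2\ge d/2$ for large $d$. There are at least $k^\nu/6$ indices $\alpha$, so

$$\sum_{|\alpha|=\nu}\mathbb E_\Gamma\|Q\mathcal D[H_\alpha(Z)]\|^2\ge c\tau^2. \tag{C.1}$$

Let $V(\Gamma,z)=\sum_{|\alpha|=\nu}\mathcal D[H_\alpha(Z)]H_\alpha(z)$, a polynomial of degree at most $2\nu$. By (B.11), (B.17) and Lemma A.3(3), $\|V\|_{L^4}\le C\tau$. Lemma B.2 and (C.1) give $\langle J,V\rangle\ge c\tau^2$, since $\tau\ge1/d$. By Hölder's inequality and (B.18),

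$$c\tau^2\le\|J\|_{L^1}^{1/2}\|J\|_{L^2}^{1/2}\|V\|_{L^4}\le C\tau^{3/2}\|J\|_{L^1}^{1/2}.$$

Thus $\|J\|_{L^1}\ge c\tau$, and $\mathbb E_P\Delta_1\ge c\tau$ by (B.9).

Write $\mathbf m=\mathbb E[QW\mid PW]$. The matrix in $\Delta_2$ maps $PW$ to $\|PW\|^2\mathbf m$, so its norm is at least $\|PW\|\|\mathbf m\|$. Also $\|PW\|\ge w(\Gamma,Z)$, where $w(\Gamma,z)=R\|z\|/\|\Gamma\|_{\rm op}$. Under the Gaussian law, the event $w<t\sqrt k$ has probability at most $Ct+2e^{-cd}$. Using (B.1), we obtain

$$\mathbb E_P\Delta_2\ge\|wJ\|_{L^1}-d^{-3}\ge t\sqrt k\,\Big(\|J\|_{L^1}-\|J\|_{L^2}\sqrt{Ct+2e^{-cd}}\Big)-d^{-3}.$$

A small fixed $t$ gives $\mathbb E_P\Delta_2\ge c\sqrt k\,\tau$.

Finally, extend the range of $P$ uniformly at random to dimension $\tilde k\le d/2$, with projection $\tilde P=I-\tilde Q$. Jensen's inequality gives $\Delta_1(\tilde P)\ge\mathbb E\|\tilde Q\mathbf m\|$. Since $\|\tilde Q\mathbf m\|\,\|\mathbf m\|\ge\|\tilde Q\mathbf m\|^2$, the average of $\|\tilde Q\mathbf m\|$ over the extension is at least $\|\mathbf m\|/2$. Taking $k=\lfloor c\sqrt d\rfloor$ proves the remaining claim. ∎

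**Remark C.1.** For $k=1$ the same order is attained by monotone links. By (C.1) and Lemma B.2, $\int Jh_\nu\,d\phi$ has $L^2$ norm at least $c\tau$. By (B.18), this remains true when $h_\nu$ is replaced by a fixed smooth, compactly supported function sufficiently close to it in $L^2(\phi)$. Such a function is a difference of two bounded, nondecreasing Lipschitz functions, so the bound holds for one of them, say $g$. The link $t\mapsto g(\|\Gamma\|t/R)$ has at most twice the Lipschitz constant of $g$, except with probability $e^{-cd}$. After rescaling it and using (B.1), we get $\mathbb E_\theta\sup_fb^2\gtrsim d^{1-\nu}$ over the links of Section 2.

## Appendix D: Proof for monotone links

*Proof of Theorem 4.1.* By Scheffé's lemma, $\mathbb E|\|W\|^2/d-1|\to0$. Choose $\delta_d\to0$ slowly enough that the event $A=\{|\|W\|^2/d-1|\le\delta_d\}$ satisfies

$$\mathbb P(A^c)\to0,\qquad d^{-1}\mathbb E[\|W\|^2\mathbb 1_{A^c}]\to0.$$

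Let $\mathbb E_A$ denote expectation restricted to the event that $A$ holds for both $W$ and $W'$. Let $\varrho$ be the cosine of the angle between them. By isotropy, $d\,\mathbb E_A\varrho^2\le1+o(1)$ and $\mathbb E[(W^\top W')^2\mathbb 1_{A^c}]=o(d)$. Since $|\varrho|\le1$, it follows that

$$(4.1)\iff d\,\mathbb E_A|\varrho|^3\to0\iff d\,\mathbb E_A\varrho^4\to0. \tag{D.1}$$

Write $\theta=\gamma/\|\gamma\|$ with $\gamma\sim\mathcal N(0,I_d)$, and put $G=\gamma^\top W/\|W\|$ on $A$. Given $W$, the variable $G$ is standard normal, and $\theta^\top W-G\to0$ in probability. For fixed $\psi\in L^2(\phi)$, the Hermite expansion shows that the variance over $\gamma$ of $\mathbb E[\psi(G)\mathbb 1_A]$ is at most $\|\psi\|_{L^2}^2\mathbb E_A|\varrho|\to0$. Thus

$$\mathbb E[\psi(G)\mathbb 1_A]\to\int\psi\,d\phi\quad\text{in probability}. \tag{D.2}$$

Fix $t$, and expand $g=\mathbb 1(\cdot>t)=\sum_\ell g_\ell h_\ell$. Let $\bar g=g-g_0-g_1h_1$, and put

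$$b_t=Q\,\mathbb E[Wg(\theta^\top W)],\qquad\Xi=\mathbb E[W\bar g(G)\mathbb 1_A].$$

By (2.3), replacing $g(\theta^\top W)$ by $g(G)\mathbb 1_A$ changes $b_t$ by $o(1)$ in $L^2$. The constant term of $g$ contributes $g_0Q\,\mathbb E[W\mathbb 1_A]=o(1)$. The linear term contributes $g_1Q\Lambda\gamma/\sqrt d$, where

$$\Lambda=\mathbb E\big[WW^\top\mathbb 1_A\sqrt d/\|W\|\big].$$

The eigenvalues of $\Lambda$ lie in $[0,1+o(1)]$ and their average tends to one. So $\|\Lambda-I\|^2=o(d)$. As $Q\gamma=0$, the linear term is also $o(1)$ in $L^2$.

By (D.2), $\gamma^\top\Xi/\sqrt d\to\int z\bar g(z)\,d\phi=0$ in probability. Since $\|\Xi\|\le C(1+\|\gamma\|/\sqrt d)$, we get $\theta^\top\Xi\to0$ in $L^2$. Altogether,

$$\mathbb E_\theta\|b_t\|^2=\mathbb E_\gamma\|\Xi\|^2+o(1)=\sum_{\ell\ge2}g_\ell^2\,\mathbb E_A\big[\|W\|\|W'\|\varrho^{\ell+1}\big]+o(1). \tag{D.3}$$

Each summand is nonnegative, because it equals $g_\ell^2\,\mathbb E_\gamma\|\mathbb E[Wh_\ell(G)\mathbb 1_A]\|^2$.

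Suppose that $b^*\to0$ in probability. As $b^*\le1$, the left side of (D.3) tends to zero. For $t=0$ we have $g_3\neq0$, so $d\,\mathbb E_A\varrho^4\to0$. This is (4.1), by (D.1).

Conversely, suppose that (4.1) holds. The sum in (D.3) is at most $2d\,\mathbb E_A|\varrho|^3\to0$, so $b_t\to0$ in probability for each fixed $t$. Divide the line into $m$ intervals of Gaussian measure $1/m$. By (D.2), the probability that $\theta^\top W$ lies in the closure of any one of them tends to $1/m$ in probability. So by (2.3), the bias of the indicator of any upper half-line, open or closed, is at most $m^{-1/2}+o_P(1)$, uniformly over half-lines. Every nondecreasing $f:\mathbb R\to[0,1]$ is a mixture of such indicators, since $f=\int_0^1\mathbb 1(f>u)\,du$. Hence $b^*\le m^{-1/2}+o_P(1)$ for every $m$. ∎
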